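# Heteroscedasticity in noisy tensor completion: confidence intervals and a computational Cramér–Rao bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Poor and Chen built confidence intervals for tensor completion that remain valid under heteroscedastic noise, and proved optimality for homoscedastic Gaussian noise. We ask how much can be gained when the noise levels are hidden and drawn from an arbitrary law. Let $n$ be the number of observations per slice, and let $\mathcal I(w)$ be the Fisher information of the noise after smoothing at scale $w$. The best possible accuracy is governed by the smallest root of $nw^2\mathcal I(w)\approx1$. Polynomial time reaches the largest root, and estimators of low coordinate degree cannot pass it. The last statement is a Cramér–Rao bound with a sharp constant, valid at rank one and with a warm start supplied. For example, suppose $n^a$ hidden entries per slice are nearly noiseless. If $0<a<1/4$, least squares is optimal, pre-constant included, among estimators of polynomially large degree, although exhaustive search gives polynomially shorter intervals. If $a>1/4$, the gap disappears.

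## 1 Introduction

### 1.1 Noisy tensor completion

We observe a random subset $\Omega$ of the entries of a symmetric tensor of rank $r$, with additive noise:
$$
Y_e=T_e(U)+E_e\quad(e\in\Omega),\qquad T(U)=\sum_{l=1}^r u_l^{\otimes3},\qquad U=[u_1,\dots,u_r]\in\mathbb R^{d\times r}.
$$
The goal is a short confidence interval for one entry of a factor or of the tensor.

### 1.2 Review: inference by nonconvex least squares

Cai, Poor and Chen [CPC20] analysed gradient descent on the squared loss, started from a spectral estimate. Given about $d^{3/2}$ samples and a matching signal-to-noise condition, its entrywise errors are asymptotically normal. The resulting intervals are valid when the noise variances differ across entries and are unknown. For i.i.d. Gaussian noise, their length matches the Cramér–Rao bound.

### 1.3 Can heteroscedasticity be exploited?

Least squares treats precise and imprecise entries alike. A better method would favour the precise ones, but it is not told where they are.

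Heuristically, suppose all factor entries are known to accuracy $w$. When one row of $U$ is re-estimated from its $n$ observations, the errors in the other rows act as extra noise of size $w$. The new accuracy is $(n\mathcal I(w))^{-1/2}$, which improves on $w$ only if $nw^2\mathcal I(w)>1$. Under strong heteroscedasticity this quantity is not monotone in $w$, so refinement may stall while much information remains at finer scales.

### 1.4 Main contributions and insights

1. *A computational Cramér–Rao bound.* At every scale where refinement stalls, the Cramér–Rao bound for the smoothed noise holds for all estimators of low coordinate degree. Bias is allowed and no constant is lost.
2. *Matching confidence intervals.* A polynomial-time procedure attains the smoothed bound at every scale above the first stall. Exhaustive search passes the stalls and reaches the information-theoretic limit, which we also identify.
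3. *A barrier beyond initialization.* With two noise levels, there is a transition at $n^{1/4}$ precise entries per slice. Below it, the variance in [CPC20] is optimal for low-degree estimators and can still exceed the statistical optimum by a power of $d$. This happens even for a fully observed rank-one tensor.

Section 2 gives the model and Section 3 the results. Section 4 discusses earlier work. Section 5 proves the theorems from lemmas established in the appendices, and Section 6 records limitations.

### 1.5 Notation

A *triple* $e=\{i,j,k\}$ is unordered and may repeat indices. We write $\phi_\varsigma$ for the $N(0,\varsigma^2)$ density and $\|\cdot\|_\infty$ for the largest absolute entry. Constants, including those in $\lesssim$, depend only on the fixed parameters $r$ and $\mu$. All $o(1)$ terms are uniform as $d\to\infty$. We set $K=\log^3d$ and $\Lambda=K^{20}$, without trying to optimize logarithms.

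## 2 Models and assumptions

**Assumption 1 (Random sampling).** Each triple belongs to $\Omega$ independently with probability $p$. Put $n=pd^2/2$.

**Assumption 2 (Hidden noise levels).** $E_e=\sigma_eZ_e$, where the $Z_e$ are standard normal, the $\sigma_e$ have a law $\nu$ on $[d^{-50},\sigma]$, and all are independent. The law $\nu$ is known and may depend on $d$. The $\sigma_e$ are unobserved.

**Assumption 3 (Incoherence).** $\|U\|_\infty\le\mu$, $\|u_l\|_2^2\ge d/\mu$, and $|\langle u_l,u_{l'}\rangle|\le\mu\sqrt d$ for $l\ne l'$.

After rescaling, Assumption 3 describes the bounded-rank, incoherent, well-conditioned setting of [CPC20]. We impose their sampling and noise conditions throughout, with a larger logarithmic factor:
$$
p\ge\Lambda d^{-3/2},\qquad \sigma^2\le pd^{3/2}/\Lambda. \tag{1}
$$

A *target* $\varphi(U)$ is a factor entry $u_{l,k}$ or a tensor entry with three distinct indices. Set
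$$
v(U)=\sum_{i,l}\frac{d^2}{\|u_l\|_2^4}\Big(\frac{\partial\varphi}{\partial u_{l,i}}\Big)^2 .
$$
We call $\varphi$ *regular* at $U$ if $v(U)\ge\mu^{-4}$; factor entries always are. For i.i.d. noise, the asymptotic variance in [CPC20] is $(1+o(1))\,v\operatorname{Var}(E_e)/n$.

Let $E$ denote a generic noise variable, and let $f_w$ be the density of $E+wZ$ for an independent standard normal $Z$. Define
$$
\mathcal I(w)=\int\frac{(f_w')^2}{f_w},\qquad \Gamma(w)=nw^2\mathcal I(w),\qquad \varepsilon(w)=\frac1{\sqrt{n\mathcal I(w)}} .
$$
Unless stated otherwise, $w\in[d^{-100},\sigma]$. The function $\mathcal I$ is nonincreasing, and $1/(2\sigma^2)\le\mathcal I(w)\le d^{100}$.

**Definition 1.** An estimator has *coordinate degree at most $D$* if, for each $\Omega$, it has the form
$$F=\sum_{G\subset\Omega,\ |G|\le D}F_G\big((Y_e)_{e\in G}\big),$$
where each $F_G$ is measurable and of at most polynomial growth.

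This class contains all polynomials of degree $D$. Its summands can also test whether $D$ observations fit a low-rank tensor exactly.

## 3 Main results

### 3.1 Lower bounds

Fix $U^\circ$ obeying Assumption 3 with $\min_i|u^\circ_{1,i}|\ge1/\mu$, and a target that is regular at $U^\circ$. Estimators may depend on $U^\circ$ and $\nu$.

**Theorem 1 (Cramér–Rao bound for low coordinate degree).** If $\Gamma(w)\le1/(\Lambda D^2)$, then every estimator $F$ of coordinate degree at most $D$ satisfies
$$
\sup_{\|U-U^\circ\|_\infty\le\varepsilon(w)\log d}\mathbb E_U\big(F-\varphi(U)\big)^2\ \ge\ (1-o(1))\frac{v(U^\circ)}{n\,\mathcal I(w)} . \tag{2}
$$
This holds for every law $\nu$ on $[0,\sigma]$, including laws that make some entries noiseless.

**Theorem 2 (Information-theoretic bound).** If $\Gamma\le1/\Lambda$ on all of $(0,w]$, then (2) holds for every estimator.

### 3.2 Confidence intervals

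**Theorem 3 (Attaining the smoothed bound).** Let $U$ obey Assumption 3, and let $\varphi$ be regular at $U$. In each case below there is an estimator $\widehat U$ such that, up to a permutation of its columns and for each fixed $\alpha\in(0,1)$,
$$
\mathbb P\Big\{|\varphi(\widehat U)-\varphi(U)|\le\Phi^{-1}(1-\alpha/2)\sqrt{v(\widehat U)/(n\mathcal I(w))}\Big\}=1-\alpha+o(1).
$$

(a) $\Gamma\ge\Lambda$ on all of $[w,\sigma]$. Here $\widehat U$ is computable in polynomial time.

(b) $\Gamma(w)\ge\Lambda$. Here $\widehat U$ uses an exhaustive search.

Running times treat the tuning constants and univariate functions determined by $\nu$ as given.

To compare the theorems, let $w_-(x)$ and $w_+(x)$ be the smallest and largest solutions of $\Gamma(w)=x$ in $(0,\sigma]$. Since $\varepsilon(w)=w/\sqrt{\Gamma(w)}$, we obtain the following, in units of $\sqrt v$.

- The optimal standard error lies between $w_-(1/\Lambda)$ and $w_-(\Lambda)$.
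- Polynomial time attains $w_+(\Lambda)$, and degree $D\le d^3$ cannot beat $w_+(1/(\Lambda D^2))$.

The bounds in each pair differ only by a polylogarithmic change in sample size, times $D^2$ in the second pair. When $\mathcal I$ varies by a factor $1+o(1)$ between the two scales, the theorems match including the pre-constant.

### 3.3 Back to least squares: the $n^{1/4}$ threshold

Let $\sigma=1$ and $\nu=(1-\rho)\delta_1+\rho\,\delta_{1/\tau}$. Take $\rho n=n^a$ and $\tau=n^\gamma$, with $a\in(0,1)$ and $\gamma\in(0,25]$ fixed. The noise is i.i.d. sub-Gaussian with variance $1-o(1)$, so [CPC20] applies and gives variance $(1+o(1))v/n$. Put
$$I_*=1+\min\{\rho\tau^2,\rho^2\tau^3\}.$$
Lower bounds below are meant in the local sense of (2).

**Corollary 1 (Three phases).**

1. If $a>1/4$, polynomial time attains variance $n^{o(1)}/(nI_*)$. This is optimal among all estimators up to a factor $n^{o(1)}$.
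2. If $a<1/4$ and $\gamma<1-2a$, no estimator improves on $(1-o(1))v/n$.
3. If $a<1/4$ and $\gamma>1-2a$, exhaustive search attains variance $n^{o(1)}/(nI_*)$, where $I_*\ge n^{1-4a}$. Yet for each fixed $0<c<(1-4a)/6$, no estimator of coordinate degree at most $n^c$ improves on $(1-o(1))v/n$.

Counted over the whole tensor, the threshold is $p^{1/4}d^{3/2}$ precise observations.

## 4 Prior art

The optimality results of [CPC20] concern unbiased estimators under i.i.d. Gaussian noise. Ma and Xia [MX24] treat linear forms of Tucker tensors, including heteroscedastic noise, and their lower bound also assumes i.i.d. Gaussian noise. The computational gap they study, like that in [BM16], concerns finding a rough estimate. Theorem 1 gives the estimator such an estimate for free.

For a scalar mean, hidden precise observations form the subset-of-signals model [LY20], where the exponent $1/4$ already occurs. Compton and Valiant [CV25] nearly attain the two-point rate for Gaussian scale mixtures in near-linear time. Our smallest root corresponds to that rate, and the scalar problem has no computational gap. Smoothed Fisher information and the smoothed score come from [GLPV22].

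The closest computational work is by Compton and Schramm [CS26], following [DGK+25]. For heteroscedastic linear regression with $N$ samples in dimension $d$, they identify a threshold of $d^{3/4}N^{1/4}$ precise samples, with statistical-query evidence for hardness. Our threshold agrees with theirs at $N=pd^3$, but it does not follow from it. Here each observation involves three rows, and each slice is a regression of bounded dimension. They also remark that the low-degree framework is unsuited to noiseless labels. Theorem 1 shows that coordinate degree handles such labels in our model.

Coordinate degree is studied in [Hop18, Kun25], and Cramér–Rao bounds within a linear class of statistics appear in [Gha26]. Our triangular construction adapts the cumulant method of [SW22], in the dual form used in [SoW25]. The additional device is a signed reweighting that removes algebraic dependencies among precise entries. We borrow the term "stopping set" from coding theory and integrate the information inequality as in [HL51]. Competing fixed points are a familiar prediction of statistical physics [ZK16].

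## 5 Analysis

### 5.1 Smoothed Fisher information

Define
$$
A_k(s)=\int\Big(1+\frac{\varsigma^2}{s^2}\Big)^{-k/2}\nu(d\varsigma),\qquad J=\frac{A_3^2}{A_1},\qquad J^*(w)=\max_{s\ge w}\frac{J(s)}{s^2},\qquad \psi_s(y)=ye^{-y^2/2s^2}.
$$
Note that $J\le A_3\le A_1\le1$. Gaussian integration gives
$$
\mathbb Ee^{-(E+t)^2/2s^2}\le A_1(s),\qquad \mathbb E\psi_s(E+t)=t\int\Big(1+\frac{\varsigma^2}{s^2}\Big)^{-3/2}e^{-t^2/2(s^2+\varsigma^2)}\,\nu(d\varsigma). \tag{3}
$$
Consequently, for all $t$,
$$
\mathbb E\psi_s(E+t)=A_3(s)\,t\,\big(1+O(t^2/s^2)\big),\qquad s^{-2}\mathbb E\psi_s(E+t)^2+\mathbb E\psi_s'(E+t)^2\lesssim A_1(s). \tag{4}
$$
To split the noise at level $w$, put
$$g_w=\int_{\varsigma>w}\phi_\varsigma\,d\nu,\qquad \rho_w=\nu[0,w],\qquad b_w=\int_{\varsigma>w}\frac w\varsigma\,d\nu .$$

**Lemma 1.**

(a) $J^*(w)\le8\mathcal I(w)\lesssim J^*(w)\log^2d$, and $\int_w^\infty J(s)s^{-3}\,ds\le8\mathcal I(w)$.

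(b) $\rho_w^2\le16J(w)\max\{\rho_w,b_w\}$.

(c) For $g\in\{f_w,g_w\}$, $k\in\{1,2\}$ and each constant $M\ge0$,
$$\int\frac{\sup_{|t|\le Mw}g^{(k)}(y-t)^2}{g(|y|+Mw)}\,dy\le C_M\, w^{2-2k}J^*(w)\log^2d .$$

(d) If $W\ge w\log^2d$, then $\int(g_W')^2/g_W\le(1+o(1))\mathcal I(w)$.

(e) $\int(f_0-g_w)^2/f_0\lesssim\log^2d\,\sup_{d^{-100}\le s\le w}J(s)$.

Parts (a)–(d) hold for every law on $[0,\sigma]$. The proof is in Appendix A.

### 5.2 Proof of the lower bounds

Abbreviate $\mathcal I=\mathcal I(w)$, $\varepsilon=\varepsilon(w)$ and $v=v(U^\circ)$. Subtract a constant so that $\varphi(U^\circ)=0$. By the integral bound in Lemma 1(a), we can choose
$$
W\in[w\log^2d,\ w\log^3d]\quad\text{with}\quad J(W)\le\frac{8W^2\mathcal I}{\log\log d}. \tag{5}
$$
In both theorems $W=o(\varepsilon)$, and (1) gives $\varepsilon\log d\le d^{-1/4}$.

Define a direction $\Delta$ by
$$\Delta_{i,l}=\frac{d^2}{v\|u_l^\circ\|_2^4}\,\frac{\partial\varphi}{\partial u_{l,i}}(U^\circ).$$
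It has bounded entries and is supported on a set $R$ of at most three rows. Consider
$$
U=U^\circ+\theta\Delta+X,\qquad|\theta|\le\Theta:=\varepsilon\sqrt{\log d},
$$
where the entries of $X$ are i.i.d. with density $\pi(x)=(W-|x|)_+/W^2$. These matrices lie in the neighbourhood in (2), and $\varphi(U)=\theta+o(\varepsilon)$.

Let $c_e=\partial T_e(U)/\partial\theta$. It is bounded and vanishes unless $e$ meets $R$. For all but $O(d)$ of the triples $\{i,j,k\}$ with $i\in R$, it equals $\sum_l\Delta_{i,l}u^\circ_{l,j}u^\circ_{l,k}+o(1)$. By Assumption 3 and Bernstein's inequality, with probability $1-o(1)$,
$$
\text{each index lies in at most $2n$ observed triples},\qquad\sum_{e\in\Omega}c_e^2=(1+o(1))\frac nv, \tag{6}
$$
uniformly in $\theta$ and $X$.

Call $e$ *precise* if $\sigma_e\le W$, and let $\zeta_e$ be the indicator of this event. Put $\rho=\rho_W$, which is $o(1)$ by Lemma 1(b). The other entries have noise density $g=g_W/(1-\rho)$, and their score is
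$$S=-\sum_{e\in\Omega}(1-\zeta_e)\,c_e\,(g'/g)(E_e).$$
Lemma 1(d) and (6) give
$$\mathbb E[S^2\mid\Omega,\zeta]\le(1+o(1))\,n\mathcal I/v. \tag{7}$$

The next lemma, proved in Appendix B, is the core of the argument. It says that low-degree functions see almost nothing of the rest of the score.

**Lemma 2.** Under the hypothesis of Theorem 1, the following holds with probability $1-o(1)$ over $\Omega$, with expectations conditional on $\Omega$. There is a real weight $\omega=\omega(\zeta)$ with $\mathbb E\omega=1$ and $\mathbb E\omega^2=1+o(1)$. For each $\theta$ there is a random variable $\xi$, on an extended probability space, such that $\mathbb E[\omega^2\xi^2]=o(n\mathcal I)$ and
$$
\frac{d}{d\theta}\mathbb E_\theta[\omega F]=\mathbb E_\theta[\omega(S+\xi)F] \tag{8}
$$
for every $F$ of coordinate degree at most $D$.

**Proof of Theorem 1.** Condition on the event that $\Omega$ satisfies (6) and Lemma 2. Let
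$$m(\theta)=\mathbb E_\theta[\omega F],\qquad \mathcal R^2=\sup_{|\theta|\le\Theta}\mathbb E_\theta(F-\theta)^2.$$
By Cauchy–Schwarz, $|m(\theta)-\theta|\le2\mathcal R$. Applying (8) to constants gives $\mathbb E_\theta[\omega(S+\xi)]=0$. Hence, by (7),
$$|m'(\theta)|=\big|\mathbb E_\theta[\omega(S+\xi)(F-\theta)]\big|\le(1+o(1))\frac{\mathcal R}{\varepsilon\sqrt v}.$$
Integrating over $[-\Theta,\Theta]$ yields
$$2\Theta-4\mathcal R\le(2+o(1))\frac{\Theta\mathcal R}{\varepsilon\sqrt v}.$$
Since $\Theta/\varepsilon\to\infty$, we get $\mathcal R\ge(1-o(1))\varepsilon\sqrt v$. This implies (2), because $\varphi(U)=\theta+o(\varepsilon)$ and the conditioning event has probability $1-o(1)$. ∎

**Proof of Theorem 2.** Lemma 1(a) gives $J(s)\le8\log^6d/(n\Lambda)$ for $d^{-100}\le s\le W$. Also, $\rho^2\le\int(f_0-g_W)^2/f_0$ by Cauchy–Schwarz. Lemma 1(e) therefore gives
$$\int(\sqrt{f_0}-\sqrt g)^2\le2\int\frac{(f_0-g_W)^2}{f_0}+2\rho^2\lesssim\frac{\log^8d}{n\Lambda}.$$
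Condition on (6), and replace the noise density by $g$ on the $O(n)$ observed triples meeting $R$. This moves the law of the data by $O(\log^4d/\sqrt\Lambda)$ in total variation.

Clipping $F$ to $[-\Theta,\Theta]$ does not increase its error for $\theta$. After clipping, the replacement changes its mean squared error by $o(\varepsilon^2)$. In the new model, (8) holds for all bounded $F$ with $\omega=1$ and $\xi=0$, so the preceding proof applies. ∎

### 5.3 Proof of the validity of confidence intervals

**Batches.** Assign each observation independently to one of $\lceil\log^2d\rceil$ small batches, with probability $K^{-6}$ each, or otherwise to a final batch. Every step below uses a new batch.

Given the earlier batches, each triple outside them enters the current batch independently, with fresh noise and a known probability $p'$. For a small batch $p'\ge pK^{-6}$, and for the final batch $p'=(1-o(1))p$. With probability $1-O(d^{-10})$, the batches already used contain at most $d^2K^{-5}$ triples through any index. Each step is analysed conditionally on a past with this property.

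**Warm start.** We use the following result of [CLPC19], as stated in [CPC20, Appendix B.2]. Let Assumption 3 hold, and let the sampling rate be $p_0\ge Cd^{-3/2}\log^5d$. Let the noise be independent and centred, with standard deviation and sub-Gaussian norm of order $\sigma$, where $d^{-50}\le\sigma\le c\sqrt{p_0d^{3/2}}/\log^2d$. Then, with probability $1-o(1)$, their polynomial-time algorithm has entrywise factor error $O(\sigma\sqrt{\log d/(p_0d^2)})$, up to permutation.

Apply this to the first batch after adding independent $N(0,\sigma^2)$ noise. The error is at most $\delta_0:=K^4\sigma/\sqrt n=o(d^{-1/4})$.

**A Newton step.** Suppose $\|\widehat U-U\|_\infty\le\delta\le d^{-1/4}$. Then $t_e=T_e(U)-T_e(\widehat U)$ satisfies $|t_e|\le M\delta$ for a constant $M$. Given a function $\psi$, possibly randomized independently at each entry, form the symmetric tensor
$$G_e=\mathbf 1\{e\in\text{batch}\}\,\psi(Y_e-T_e(\widehat U))/p'.$$
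With $P_l$ the orthogonal projection onto $\widehat u_l$, set
$$
\widehat u_l^{\,+}=\widehat u_l+\Big(I-\frac23P_l\Big)\frac{G\times_2\widehat u_l\times_3\widehat u_l}{\|\widehat u_l\|_2^4}. \tag{9}
$$
For fixed $\widehat U$, this update has coordinate degree one.

**Lemma 3.** (a) If $|\mathbb E\psi(E+t)-t|\le\eta\delta$ for $|t|\le M\delta$, then $\|\mathbb E\widehat U^+-U\|_\infty\lesssim(\eta+K^{-5})\delta$.

(b) If $d^{-100}\le\delta\le\delta_0$ and $\Gamma(K\delta)\ge K^{10}$, then a suitable $\psi$ gives $\|\widehat U^+-U\|_\infty\le\delta/2$ with probability $1-O(d^{-10})$.

**Lemma 4.** Suppose $\Gamma(w)\ge\Lambda$, and let $s\ge w$ attain $J^*(w)$. Given the warm start, an exhaustive search on two small batches returns an estimate with entrywise error at most $Cs$, with probability $1-O(d^{-10})$.

Both lemmas are proved in Appendix C.

**Proof of Theorem 3.** Write $\mathcal I=\mathcal I(w)$ and $\varepsilon=\varepsilon(w)$.

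*Reaching accuracy $K^4\varepsilon$.* If $K\delta\le w$, monotonicity of $\mathcal I$ gives $\Gamma(K\delta)\ge(K\delta/\varepsilon)^2$. In case (a), Lemma 3(b) thus applies whenever $K^4\varepsilon\le\delta\le\delta_0$, and $O(\log d)$ halvings suffice.

In case (b), start from the better of the guarantees $\delta_0$ and $Cs$. Lemma 1(a) gives
$$nJ(s)\ge K^{19}(s/w)^2, \tag{10}$$
and hence $\Gamma\ge K^{18}$ on $[w,s]$. Since $A_3(x)$ increases and $A_1(x)/x$ decreases, $J(x)\ge J(s)s/x$ for $x\ge s$. So $\Gamma\ge K^{17}$ on $[s,\min\{CKs,\sigma\}]$, and the halvings again apply.

*The last step.* Put $\delta=K^4\varepsilon$, so that $\delta/w\le K^{-6}$. Let $\bar\psi$ be the score $-f_w'/f_w$ clipped at $\pm w^{-1}\log d$. Apply (9) to the final batch with $\psi(y)=\bar\psi(y+wZ)/\mathcal I$.

The unclipped score at $E+wZ$ equals $w^{-1}\mathbb E[Z\mid E+wZ]$. By Jensen's inequality, clipping changes it in $L^2(f_w)$ by less than any power of $1/d$. Expand $f_w(y-t)$ in $t$, and bound the remainders by Cauchy–Schwarz and Lemma 1(c). For $|t|\le M\delta$, this gives
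$$
\mathbb E\bar\psi(E+wZ+t)=t\mathcal I\Big(1+O\Big(\frac{\delta\log d}w+d^{-10}\Big)\Big),\qquad
\mathbb E\bar\psi(E+wZ+t)^2=\mathcal I\Big(1+O\Big(\frac{\delta\log^2d}w+d^{-10}\Big)\Big).
$$
Lemma 3(a) bounds the bias by $O(K^{-5}\delta)=o(\varepsilon)$. Each unused triple has $\operatorname{Var}G_e=(1+o(1))/(p\mathcal I)$. Each coordinate of the term involving $P_l$ therefore has variance $O(\varepsilon^2/d)$.

Linearizing $\varphi$ yields
$$\varphi(\widehat U^+)-\varphi(U)=\sum_ea_e(G_e-\mathbb EG_e)+o_{\mathbb P}(\varepsilon).$$
The sum is over unused triples meeting the rows on which $\varphi$ depends, and $a_e=O(d^{-2})$. Apart from $O(d)$ exceptions, $e=\{i,j,k\}$ meets these rows only in $i$, and
$$a_e=2\sum_l\frac{\partial\varphi}{\partial u_{l,i}}\frac{\widehat u_{l,j}\widehat u_{l,k}}{\|\widehat u_l\|_2^4}.$$
Thus $\sum_e a_e^2=(2+o(1))v/d^2$, and the sum has variance $(1+o(1))v\varepsilon^2$. Its independent summands are bounded by $O(\log d/(nw\mathcal I))=o(\varepsilon)$. The Berry–Esseen theorem and consistency of $v(\widehat U^+)$ finish the proof. ∎

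**Remark 1.** The gap also holds when both sides are measured by the risk in (2). On that neighbourhood, $U^\circ$ is itself a warm start. The search and the halvings need only $|\langle u_l,u_{l'}\rangle|\lesssim d^{3/4}$, and they fail with probability $O(d^{-9})$. So if $\Gamma(w')\ge\Lambda$, the last halving iterate, projected onto the neighbourhood, has risk $O(K^8\varepsilon(w')^2+d^{-8}\varepsilon(w)^2)$.

### 5.4 Proof of Corollary 1

For $x\le1$ we have $A_k(x)\asymp x^k+\rho\min\{1,\tau x\}^k$. With $s=\max\{w,1/\tau\}$, Lemma 1(a) gives
$$\mathcal I(w)=n^{o(1)}\Big(1+\frac{\rho^2}{s^2(s+\rho)}\Big). \tag{11}$$
In particular, $\mathcal I(w)=n^{o(1)}I_*$ for $w\le1/\tau$. When $s=o(1)$, bounding $f_w$ below by its broad component also gives
$$\sqrt{\mathcal I(w)}\le1+C\rho s^{-3/2}. \tag{12}$$

Suppose $a>1/4$. For $w\ge1/\tau$, (11) implies $\Gamma(w)\ge n^{-o(1)}\min\{n\rho,n\rho^{4/3}\}\ge\Lambda$. Apply Theorem 3(a) at $w=1/\tau$ and Theorem 2 at $w=d^{-100}$.

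Suppose $a<1/4$. Take $w=n^{-1/2-c'}$ with $c<c'<(1-4a)/6$. By (12), $\mathcal I(w)\le1+o(1)$, so Theorem 1 applies for $D\le n^c$. If $\gamma<1-2a$, then on $(0,w]$ we have $\Gamma\le n^{o(1)}(nw^2+n\rho^2\tau)\le1/\Lambda$, so Theorem 2 applies. If $\gamma>1-2a$, then $\Gamma(1/\tau)\ge n^{-o(1)}\min\{n\rho,n\rho^2\tau\}\ge\Lambda$, so Theorem 3(b) applies. ∎

## 6 Discussions

The order of the tensor matters. In a rank-one matrix, an even cycle of noiseless entries reveals itself through a product identity, and cycles of bounded length exist once each row has $d^c$ such entries. In order three, comparable dependencies need about $\sqrt d$ precise entries per slice. Since $n^{1/4}\le\sqrt d$, they are absent throughout the hard phase.

Theorem 1 is unconditional, but it concerns a class of estimators. As with other low-degree bounds, its extension to all polynomial-time algorithms is a conjecture. The intervals of Theorem 3 use the law $\nu$, although not the individual noise levels. We have not treated estimation of $\nu$; the lower bounds hold whether or not it is known.

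## A Proof of Lemma 1

**Lower bounds on $\mathcal I$.** For $s\ge w$, we have $\mathbb E\psi_s'(E+wZ)\ge2^{-3/2}A_3(s)$. Integration by parts, Cauchy–Schwarz and (3) give
$$\frac{J(s)}{s^2}\le8\int\frac{y^2}{s^2}e^{-y^2/2s^2}\,\frac{f_w'(y)^2}{f_w(y)}\,dy.$$
The kernel $(y/s)^2e^{-y^2/2s^2}$ is at most one, and so is its integral against $ds/s$. This proves the first and last inequalities in (a).

**Part (b).** Use $A_3(w)\ge2^{-3/2}\rho_w$ and $A_1(w)\le\rho_w+b_w$.

**Parts (c) and (e).** Let $s_j=1.1^jw$ for $j\in\mathbb Z$. Let $k_j$ be the part of the noise density coming from $\varsigma\in(s_{j-1},s_j]$, and let $\nu_j$ be its mass. Put $b_j'=1.1\,b_{s_{j-1}}$. Then $\nu_j\le\min\{\rho_{s_j},b_j'\}$ and $b_j'\ge b_{s_j}$, so (b) gives
$$\nu_j^2/b_j'\le\rho_{s_j}^2/\max\{\rho_{s_j},b_j'\}\le16J(s_j).$$
For $k\in\{0,1,2\}$ we have the pointwise bounds
$$|k_j^{(k)}(y)|\lesssim\nu_js_j^{-1-k}e^{-0.45y^2/s_j^2},\qquad g_{s_{j-1}}(y)\gtrsim b_j's_j^{-1}e^{-0.605y^2/s_j^2}.$$
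Since $0.9>0.605$, it follows for $0\le x\le Ms_j$ that
$$\int\frac{\sup_{|t|\le x}k_j^{(k)}(y-t)^2}{g_{s_{j-1}}(|y|+x)}\,dy\le C_M\,s_j^{-2k}J(s_j).$$

Sum over the $O(\log d)$ nonempty classes with $j\ge1$, using Cauchy–Schwarz and $g_w\ge g_{s_{j-1}}$. This proves (c) for $g_w$. Summing instead over $j\le0$, with $k=x=0$, proves (e).

For $f_w$, apply the same argument with $j\ge0$ to the law of $\sqrt{\sigma_e^2+w^2}$. Its function $J$ is at most $\sqrt2$ times ours on $[w,\infty)$. This proves (c) for $f_w$, and the case $k=1$, $M=0$ completes (a).

**Part (d).** Fix $y$ and split $g_W$ at $\varsigma=\max\{W,|y|/\log d\}$. The expression $(g')^2/g$ is subadditive in $g$, so the two parts can be bounded separately.

For $\varsigma$ above the split, replacing $\varsigma^2$ by $\varsigma^2+w^2$ changes $\phi_\varsigma(y)$ and $\phi'_\varsigma(y)$ by factors $1+o(1)$. Adding the remaining, narrower components of $f_w$ increases both the density and the absolute logarithmic derivative. This part is therefore at most $(1+o(1))f_w'(y)^2/f_w(y)$.

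By subadditivity, the other part integrates to at most $W^{-2}\mathbb E[Z^2;|Z|>\log d]=o(\mathcal I(w))$. ∎

## B Proof of Lemma 2

Assume (6). Put $b=b_W$ and $\beta=W\sqrt{\mathcal I\log^3d}$. The hypothesis gives
$$nD^2\beta^2\le\log^9d/\Lambda. \tag{13}$$

If $n\rho\le1/\log d$, let $\omega$ be the normalized indicator that no observed triple meeting $R$ is precise. Then $\xi=0$ works.

Otherwise, Lemma 1(b) forces $\rho\le b$, because $16nJ(W)<1/\log d$. By (5),
$$\beta_0:=\rho/\sqrt b\le4\sqrt{J(W)}=o(W\sqrt{\mathcal I}). \tag{14}$$
In particular, $\beta_0\le\beta$. The rest of the proof treats this case.

### B.1 A reference law

Fix $\theta$. Put $t_e=T_e(U)-T_e(U^\circ+\theta\Delta)$, and regard $F$ as a function of the variables $y_e=t_e+E_e$. We have $|t_e|\le MW$ for a constant $M\ge1$.

The function $q(y)=g(|y|+MW)$ lies below every $g(y-t_e)$. Write $\|k\|_q^2=\int k^2/q$. Lemma 1(c) and the mean value theorem give, for $|t|\le MW$,
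$$\|g(\cdot-t)-q\|_q\le\beta,\qquad\|g'(\cdot-t)\|_q\le\beta/W. \tag{15}$$

Let $\epsilon_0=1-\int q=\int_{-MW}^{MW}g$, and let $Q=q/(1-\epsilon_0)$. Then $b\lesssim\epsilon_0\le\beta$, where the last inequality follows from (15) by Cauchy–Schwarz. Hence $\rho^2\lesssim\beta^3$. Using (13) and $\sqrt n\le d$, we obtain
$$D(\epsilon_0+\rho)=o(1),\qquad(n\rho)^2D/d=o(1). \tag{16}$$

### B.2 Removing dependencies among precise entries

A nonempty set of triples is a *stopping set* if every index occurring in it occurs in at least two of its triples. A set is *peelable* if it contains no stopping set.

A stopping set of size $j$ uses at most $3j/2$ indices. Choosing the indices and then the triples shows that there are at most $(Cd^{3/2}\sqrt j)^j$ such sets. By (16) and Markov's inequality, with probability $1-o(1)$,
$$\sum_{B\subset\Omega\text{ stopping},\ |B|\le D}(8\rho)^{|B|}=o(1). \tag{17}$$

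Define
$$
\omega=\sum_{B\subset\Omega,\ |B|\le D}\kappa_B\prod_{e\in B}\frac{\zeta_e-\rho}{1-\rho},\qquad\kappa_B=\sum_{B'\subset B}(-1)^{|B\setminus B'|}\mathbf 1\{B'\text{ peelable}\}.
$$
Suppose some $e\in B$ has an index occurring in no other triple of $B$. Adding or removing $e$ then does not affect whether $B'$ is peelable, so $\kappa_B=0$. Thus only $\emptyset$ and stopping sets contribute. Since $|\kappa_B|\le2^{|B|}$, orthogonality and (17) give $\mathbb E\omega=1$ and $\mathbb E\omega^2=1+o(1)$.

Möbius inversion gives $\mathbb E[\omega\prod_{e\in B}\zeta_e]=\rho^{|B|}\mathbf 1\{B\text{ peelable}\}$ for $|B|\le D$. For $B\subset G\subset\Omega$ with $|G|\le D$, it follows that
$$
p_G(B):=\mathbb E\big[\omega\,\mathbf 1\{\text{the precise triples of $G$ are exactly }B\}\big]=\sum_{\substack{B\subset B'\subset G\\B'\text{ peelable}}}(-1)^{|B'\setminus B|}\rho^{|B'|}.
$$
This formula and (16) yield three properties.

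- **(P1)** $p_G(B)=0$ unless $B$ is peelable.
- **(P2)** $|p_G(B)|\le2\rho^{|B|}$, and $p_G(\emptyset)=1+o(1)$.
- **(P3)** $p_G$ factorizes when $G$ is split into two parts with no common index.

### B.3 Bounds for centred functions

Differentiating the density of $\theta\Delta+X$ gives
$$\frac d{d\theta}\mathbb E_\theta[\omega F]=\mathbb E_\theta[\omega S_0F],\qquad S_0=-\sum_{i,l}\Delta_{i,l}\frac{\pi'}{\pi}(X_{i,l}).$$
We must therefore find $\xi$ with $\mathbb E[\omega\xi F]=\mathbb E[\omega(S_0-S)F]$.

Let $\mathcal H_G\subset L^2(Q^{\otimes G})$ consist of the functions centred in each coordinate. The Hoeffding decomposition with respect to $Q$ is a pointwise identity. It therefore suffices to treat $F=F(y_G)\in\mathcal H_G$ with $|G|\le D$. Terms of $S$ with $e\notin G$ have conditional mean zero and can be dropped.

Write $\mathbb E_B$ for expectation given that the precise triples of $G$ are exactly $B$. We claim that, for peelable $B$,
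$$
|\mathbb E_BF|+\frac{W}{C(1+|G|)}\big|\mathbb E_B[(S_0-S)F]\big|\le2\Big(\frac C{\sqrt b}\Big)^{|B|}\beta^{|G\setminus B|}\|F\|. \tag{18}
$$

Order $B$ so that each triple contains an index $i$ absent from the earlier triples. The derivative of its $t_e$ with respect to $X_{i,1}$ has constant sign and is bounded away from zero, by the assumption on $u_1^\circ$. Conditional on the other entries of $X$, the map from these variables to $(t_e)_{e\in B}$ is triangular. Hence $(t_e)_{e\in B}$ has density at most $(C/W)^{|B|}$, supported on $[-MW,MW]^B$.

The noise on $B$ has level at most $W$. So $y_B$ has a density bounded by $\prod_{e\in B}k(y_e)$, where $k(y)=CW^{-1}e^{-0.45y^2/W^2}$. This remains true for noiseless entries. Since $q(y)\gtrsim bW^{-1}e^{-0.6y^2/W^2}$, we have $\|k\|_q\lesssim b^{-1/2}$.

Because $F$ is centred, each factor $g(y_e-t_e)$ with $e\in G\setminus B$ can be replaced by $g(y_e-t_e)-q(y_e)$. By (15), the product of these factors has norm at most $\beta^{|G\setminus B|}$. The same bound holds for its conditional expectation given $y_B$. Cauchy–Schwarz now bounds $\mathbb E_BF$.

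Multiplication by a term of $S$ replaces one factor by $-c_eg'(y_e-t_e)$, which costs $C/W$ by (15). Multiplication by a term of $S_0$ replaces one density $\pi$ by a bounded multiple of $\pi'$. Since $|\pi'|$ is $2/W$ times the uniform density on $[-W,W]$, the same argument applies at a cost of $C/W$. This proves (18).

If $B=\emptyset$, integration by parts in $X$ gives $\mathbb E_\emptyset[(S_0-S)F]=0$. Sum (18) over nonempty $B$, using (P1) and (P2). We conclude that $F\mapsto\mathbb E[\omega(S_0-S)F]$ is represented by some $L_G\in\mathcal H_G$ with
$$L_\emptyset=0,\qquad\|L_G\|\le\frac{\beta_0}{W\beta}(C_1\beta)^{|G|}. \tag{19}$$

### B.4 Construction of $\xi$

Take i.i.d. variables $V_e\sim Q$, independent of $X$ and $\zeta$. Declare each non-precise triple *blank*, independently, with probability $1-\epsilon_0$, and then set $y_e=V_e$. For the other non-precise triples, draw $y_e$ from $(g(\cdot-t_e)-q)/\epsilon_0$. This reproduces the law of the data.

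For disjoint $H,G$ with $|H|+|G|\le D$, let $N_{H,G}\in\mathcal H_G$ represent the functional
$$F\mapsto\mathbb E[\omega\,\mathbf 1\{\text{all of $H$ is blank}\}\,F(y_G)].$$
By (16), (18), (P1) and (P2), after enlarging $C_1$,
$$N_{H,\emptyset}\ge\tfrac12,\qquad\|N_{H,G}\|\le2(C_1\beta)^{|G|}. \tag{20}$$

We seek $\xi=\sum_{|H|\le D}\xi_H(V_H)$ with $\xi_H\in\mathcal H_H$. If some $e\in H$ lies outside $G$ or is not blank, integrating over $V_e$ annihilates $\xi_H(V_H)F(y_G)$. The required identity is therefore the triangular system
$$\sum_{H\subset G}\xi_H\otimes N_{H,G\setminus H}=L_G\qquad(|G|\le D). \tag{21}$$
By (20), it has a unique solution. Induction on $|G|$, using (19), (20) and $0.2+4(e^{0.1}-1)<1$, gives
$$\xi_\emptyset=0,\qquad\|\xi_G\|\le\frac{\beta_0}{W\beta}\,|G|!\,(10C_1\beta)^{|G|}.$$

Next, $\xi_G=0$ whenever $G=G_1\sqcup G_2$, where $G_2$ is nonempty and shares no index with $G_1$ or $R$. Indeed, (P3) and independence of the rows of $X$ give
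$$L_G=L_{G_1}\otimes N_{\emptyset,G_2},\qquad N_{H,G\setminus H}=N_{H,G_1\setminus H}\otimes N_{\emptyset,G_2}\quad(H\subset G_1).$$
By induction, proper subsets of $G$ that meet $G_2$ contribute nothing to (21). Subtracting the equation for $G_1$, tensored with $N_{\emptyset,G_2}$, leaves $\xi_GN_{G,\emptyset}=0$.

Thus $\xi_G\ne0$ only if every connected component of $G$ meets $R$. In the intersection graph of $\Omega$, add one vertex adjacent to all triples meeting $R$. By (6), the maximum degree is $O(n)$. The standard count of connected sets through a given vertex shows that at most $(Cn)^j$ sets of size $j$ survive.

The $\xi_G(V_G)$ are orthogonal, so (13) and (14) give
$$
\mathbb E\xi^2\le\frac{\beta_0^2}{W^2\beta^2}\sum_{j=1}^D(j!)^2(Cn\beta^2)^j\lesssim\frac{n\beta_0^2}{W^2}=o(n\mathcal I).
$$
Finally, $\xi$ is independent of $\omega$, so $\mathbb E[\omega^2\xi^2]=o(n\mathcal I)$. ∎

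## C Proofs of the algorithmic lemmas

### C.1 Proof of Lemma 3

(a) We have $\mathbb EG_e=t_e+O(\eta\delta)$ on unused triples and $\mathbb EG_e=0$ on used ones. Replacing $\mathbb EG$ by $t=(t_e)$ in (9) therefore costs $O((\eta+K^{-5})\delta)$.

Expand $t$ to first order in $U-\widehat U$. Since $|\langle\widehat u_l,\widehat u_{l'}\rangle|\lesssim d^{3/4}$ for $l\ne l'$, we get, entrywise,
$$\frac{t\times_2\widehat u_l\times_3\widehat u_l}{\|\widehat u_l\|_2^4}=(I+2P_l)(u_l-\widehat u_l)+O(d^{-1/4}\delta).$$
Now $(I-\frac23P_l)(I+2P_l)=I$, and $P_l$ is bounded on $\ell_\infty$. The claim follows.

(b) Let $s\ge K\delta$ attain $J^*(K\delta)$, and take $\psi=\psi_s/A_3(s)$. By (4) and part (a), the bias is $O(\delta/K^2)$.

Put $N=p'd^2J(s)$. Lemma 1(a) gives $N\gtrsim K^2(s/\delta)^2/\log^2d$. Each coordinate of the fraction in (9) is a sum of independent terms of size $O(s/N)$, with total variance $O(s^2/N)$ by (4). Bernstein's inequality bounds all their deviations by $O(s\sqrt{\log d/N})=o(\delta)$, with probability $1-O(d^{-10})$. ∎

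### C.2 Proof of Lemma 4

We may assume $s\le\delta_0$. Write $\ell(t)=\min\{1,t^2/s^2\}$.

**A selection rule.** At the maximizer $s$, the derivative of $\log(J(s)/s^2)$ is nonpositive. Since $sA_k'=k(A_k-A_{k+2})$, this implies $A_5(s)\ge A_3(s)/2$. Differentiate (3) in $t$, and use
$$\min\{1,z^2\}\le1-(1-z^2)e^{-z^2/2}\le2\min\{1,z^2\}.$$
This gives
$$\tfrac12A_3(s)\ell(t)\le A_3(s)-\mathbb E\psi_s'(E+t)\le2A_3(s)\ell(t). \tag{22}$$

Consider a family of $N_0$ triples, either all triples or those in one slice. Take at most $\exp(CN_0d^{-2}\log d)$ candidate predictions $(T'_e)$. Define the *loss* of a candidate as the average of $\ell(T_e-T_e')$ over the family. Select the candidate maximizing $\sum\psi_s'(Y_e-T_e')$ over the members of the family in a fresh batch.

Divide these sums by $p'N_0A_3(s)$. By (4), (10) and Bernstein's inequality, their deviations are uniformly
$$O\Big(\sqrt{\log d/(p'd^2J(s))}\Big)=O(K^{-5})$$
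with probability $1-O(d^{-11})$. Used triples contribute a further $O(K^{-5})$. By (22),
$$\text{selected loss}\le4\cdot\text{smallest loss}+O(K^{-5}). \tag{23}$$

**Finding most rows.** Apply the rule to all triples, with factor matrices ranging over a grid of mesh $s/d$ within distance $\delta_0$ of the warm start. The selected matrix $U'$ has loss $O(K^{-5})$. We claim that all but $d/K$ of its rows have entrywise error at most $s/K$.

Suppose not. The errors of the worst $\lceil d/K\rceil$ rows span $O(\log d)$ dyadic ranges. So at least $cd/(K\log d)$ of them lie in one range $(\varrho/2,\varrho]$, with $s/K\le\varrho\le4\delta_0$. Restrict all vectors to the rows with error at most $\varrho$, which omits $O(d/K)$ rows.

With $x_l=u_l'-u_l$, the linear part of the restricted tensor $T(U')-T(U)$ has squared Frobenius norm
$$3\sum_{l,l'}\langle x_l,x_{l'}\rangle\langle u_l,u_{l'}\rangle^2+6\sum_{l,l'}\langle x_l,u_{l'}\rangle\langle u_l,x_{l'}\rangle\langle u_l,u_{l'}\rangle\gtrsim d^2\sum_l\|x_l\|_2^2\gtrsim\frac{d^3\varrho^2}{K\log d}.$$
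Here the terms with $l\ne l'$ are negligible, because the restricted inner products $\langle u_l,u_{l'}\rangle$ are $O(d/K)$. The nonlinear part is $O(\varrho^2)$ entrywise, which is also negligible.

Every restricted entry $t$ is $O(\varrho)$, so $\ell(t)\gtrsim t^2/(K\varrho)^2$. The loss is therefore at least $c/(K^3\log d)$, a contradiction.

**Repairing every row.** On a second batch, apply the rule to each slice $i$. Use the predictions $\sum_ly_lu'_{l,j}u'_{l,k}$, where $y$ ranges over a grid of mesh $s/d$ in $[-2\mu,2\mu]^r$. The grid point nearest the true row has loss $O(1/K)$. By (23), so does the selected $y$.

Let $z$ be $y$ minus the true row. For all but an $O(1/K)$ fraction of pairs $(j,k)$, the prediction error is $\sum_lz_lu_{l,j}u_{l,k}+O(s/K)$. This linear form has mean square at least $c\|z\|_2^2$ and is bounded by $C\|z\|_2$. Its absolute value thus exceeds $c'\|z\|_2$ on a constant fraction of pairs. Since the loss is $o(1)$, we must have $\|z\|_2\le Cs$. A union bound over $i$ completes the proof. ∎
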